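# The Resolution Limit of Belief-Space Covering in Offline POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Lu (2026) analyze off-policy evaluation (OPE) in POMDPs by merging beliefs that lie within distance $\varepsilon$. Suppose the horizon is $H$ and that a policy and its value are Lipschitz in the belief, with constants $L_\pi$ and $L_V$. Merging then costs a bias of order $(\Lambda_\pi+\Lambda_V)\varepsilon$, where $\Lambda_\pi=L_\pi H^2$ and $\Lambda_V=L_VH$. We determine how much of this cost is avoidable, through three lower bounds and corresponding upper bounds.

First, for accuracy $\alpha$, the covering number is informative only up to radius about $\alpha/\Lambda_V$. At $k$ times that radius it can be at most $H$, while every accurate abstract MDP has worst-case coverage $2^{\Omega(k)}/H$. Second, with $d+1$ latent states and $\Lambda_\pi\le\Lambda_V$, the smallest accurate abstract MDP has $\Theta_d((\sqrt{\Lambda_\pi\Lambda_V}/\alpha)^d)$ states per step in the worst case. The sum of the two constants thus improves to their geometric mean and no further. Third, when $\Lambda_\pi\le\Lambda_V$ and $n$ trajectories cover the target at resolution $\varepsilon$, the minimax error of model-free OPE is $\Theta((\Lambda_\pi+\Lambda_V/\log n)\varepsilon)$, for $n$ ranging from polynomial to exponential in $H$.

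## 1 INTRODUCTION

Treating histories as states turns a POMDP into an MDP, but the density ratios needed for OPE then grow exponentially with the horizon. Zhu and Lu (2026) propose measuring coverage on an $\varepsilon$-cover of the belief space instead. They restrict attention to *stable* policies, which behave similarly at nearby beliefs, and replace the POMDP by a finite abstract system. Their Theorem 2 bounds the error of this replacement by $O((\Lambda_\pi+\Lambda_V)\varepsilon)$, and their meta-theorem carries this error into the OPE guarantees.

The constant in front of $\varepsilon$ decides how fine the cover must be. Since covering numbers grow like $\varepsilon^{-d}$, any slack in it is raised to the power $d$. Slack could come from the proof, from the choice of a cover as the abstract system, or from the estimator. This leads to the following question:

*If any finite MDP may serve as the abstract system, and any model-free estimator may be used, at what resolution must beliefs still be distinguished?*

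**Our Contributions.** Table 1 summarizes the answer. We write $\Lambda_*=\min\{\Lambda_V,\sqrt{\Lambda_\pi\Lambda_V}\}$.

- Theorem 1 locates the radius beyond which covering numbers stop controlling the coverage of abstract systems. Exceeding it by a factor $\log^2H$ already permits superpolynomial coverage.
- Theorem 2 gives the optimal size of an abstract system for each fixed number of latent states, jointly in $H$, $L_\pi$, $L_V$ and $\alpha$. The lower bound allows arbitrary abstract transitions and rewards. It rests on a memory lower bound for randomized automata that track a sum.
- Theorems 3 and 4 give the minimax error of OPE at a fixed resolution. Subexponentially many samples do not reduce the term $\Lambda_\pi\varepsilon$, and they reduce the term $\Lambda_V\varepsilon$ by a factor of order $\log n$.

**Table 1: Comparison with the covering framework**

| Quantity | Zhu and Lu (2026) | This paper |
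|---|---|---|
| Cover radius for accuracy $\alpha$ | order $\alpha/(\Lambda_\pi+\Lambda_V)$ suffices | $\alpha/\Lambda_V$ suffices; exponential failure beyond |
| Abstract states, $d+1$ latent states | $O_d(((\Lambda_\pi+\Lambda_V)/\alpha)^d)$ | $\Theta_d((\Lambda_*/\alpha)^d)$ |
| OPE bias under coverage $C$, for $\Lambda_\pi\le\Lambda_V$ | $O((\Lambda_\pi+\Lambda_V)\varepsilon)$ plus a term in $\sqrt{C\varepsilon}$ | $\Theta((\Lambda_\pi+\Lambda_V/\log n)\varepsilon)$ |

## 2 RELATED WORKS

**Finite approximations of belief MDPs.** Lee et al. (2007) relate planning to covering numbers. Saldi et al. (2017) quantize the belief MDP, and Yoon and Kim (2026) and Kutay et al. (2026) study covers and finite memories for control. These works aim at good decisions, whereas our abstract systems must preserve the value of every stable policy.

The upper bound in Theorem 2 uses three existing ideas. They are interpolation between grid beliefs (Lovejoy, 1991; Yu and Bertsekas, 2004), control of an approximate filter in relative entropy (Boyen and Koller, 1998; McAllester and Singh, 1999), and the splitting of posteriors through binary choices (Ordentlich and Tal, 2021). Our additions are the blocking argument that produces the geometric mean, and the converse.

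**Hardness of OPE.** Zhang and Jiang (2025) prove exponential hardness of model-free OPE for general history-dependent targets. Jajoo (2026) and Luo et al. (2026) do so for history-dependent loggers, and Jia et al. (2024) for MDPs under value realizability. These bounds do not describe the dependence on a belief resolution. Our targets are stable and our loggers are open-loop. Our estimator combines double sampling (Baird, 1995) with importance weights over a short window, as in Hu and Wager (2023).

**Memory lower bounds.** Braverman et al. (2020) study streaming algorithms through the second moment of a running sum's conditional expectation given the memory. We use a Hilbert-space version of this potential, which handles $d$ dimensions and constant success probability. Theorem 1 uses the discrepancy of the inner product (Chor and Goldreich, 1988).

## 3 PRELIMINARIES

**Finite-horizon POMDP.** The latent set $\mathcal S$ and the action and observation sets are finite, and the available actions may depend on the step $h\le H$. Rewards $r_h(s,a)$ lie in $[0,1]$, and the initial belief $b_1$ is fixed. The norm $\|\cdot\|$ is $\ell_1$.

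Let $K_h^{a,o}(s,s')$ be the probability of moving to $s'$ and observing $o$. From belief $b$, the observation $o$ has probability $\|bK_h^{a,o}\|$, and the updated belief $b^{a,o}$ is the normalization of $bK_h^{a,o}$. We write $\mathcal B_h$ for the reachable beliefs at step $h$. The *covering number* at radius $\varepsilon$ is the maximum over $h$ of the size of a smallest $\varepsilon$-cover contained in $\mathcal B_h$.

**Abstract Systems.** An abstract system is any finite MDP with the same horizon and actions, rewards in $[0,1]$, and a label $\ell(z)\in\Delta(\mathcal S)$ on each state. A belief policy $\pi$ runs in it by playing $\pi_h(\ell(z))$. This gives a return $\hat J(\pi)$ and state distributions $\hat d_h^\pi$. The systems of Zhu and Lu are special cases, with cell representatives as labels.

The *width* of a system is its largest number of states at one step. For a policy class $\Pi$, its *worst-case coverage* under the best data distribution is

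$$
\mathrm{Cov}=\max_h\min_{\mu}\sup_{\pi\in\Pi}\max_z\frac{\hat d_h^\pi(z)}{\mu(z)}=\max_h\sum_z\sup_{\pi\in\Pi}\hat d_h^\pi(z).
$$

This is at most the width. The system is *$\alpha$-accurate* if $|\hat J(\pi)-J(\pi)|\le\alpha$ for all $\pi\in\Pi$, where $J$ is the true return.

**Other Notations.** The constants $c_d,C_d>0$ depend only on $d$ and may change between lines.

## 4 ANALYSIS OVERVIEW

**Stability Conditions.** Let $\Pi$ consist of the policies that satisfy the following for all $h$ and all $b,b'\in\Delta(\mathcal S)$.

**Assumption 1 (Local stability).** $\|\pi_h(b)-\pi_h(b')\|\le L_\pi\|b-b'\|$.

**Assumption 2 (Value stability).** $|V_h^\pi(b)-V_h^\pi(b')|\le L_V\|b-b'\|$.

Zhu and Lu impose the second inequality, on reachable beliefs, for the lifted policy $\pi\circ\phi$ of *every* abstraction $\phi$. We impose it only for $\pi$, because their version leaves little room for feedback once reachable beliefs are close together.

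**Proposition 1.** Suppose $\pi$ satisfies the version with all abstractions. Suppose also that for $h\ge2$, each point of $\mathcal B_h$ is within $\rho$ of another. Then for any $c_h\in\mathcal B_h$, the open-loop policy that plays $\pi_h(c_h)$ at step $h$ has return within $2\Lambda_V\rho$ of $J(\pi)$.

Our version follows from Assumption 1 with a constant polynomial in $H$.

**Lemma 1.** Let $\pi$ satisfy Assumption 1, let $h<h'\le\min\{h+k,H+1\}$, and let $g:\Delta(\mathcal S)\to[0,H+1-h']$ be $\Gamma$-Lipschitz. Then

$$
F(b)=\mathbb E^\pi\Big[\sum_{t=h}^{h'-1}r_t+g(b_{h'})\,\Big|\,b_h=b\Big]
$$

is $(H/2+L_\pi Hk+2\Gamma)$-Lipschitz. In particular, $V_h^\pi$ is $(H/2+L_\pi H^2)$-Lipschitz.

Throughout the paper we take

$$
H\ge16,\qquad L_\pi\ge4,\qquad 4H\le L_V\le2L_\pi H^2,\qquad 0<\alpha\le2^{-13}H.
$$

By Lemma 1, the choice $L_V=2L_\pi H^2$ amounts to dropping Assumption 2.

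### 4.1 The Lower Bounds in a Nutshell

An abstract system only has to reproduce expected returns, so its labels might have little to do with the true beliefs. Stable policies can detect this. A policy can compare the label with the belief it expects and occasionally play a costly alarm action $\bot$ when they differ.

Let $\pi^0$ be a policy with $J(\pi^0)\ge7H/8$ whose beliefs follow a deterministic path $(b_t^0)$. Fix $\gamma>0$ and a set $\mathcal T$ of at least $H/32$ steps, none later than $H/8$. Put

$$
p_t(b)=\min\{1/H,\ \gamma\|b-b_t^0\|\},\qquad \eta=\frac{2^{12}\alpha}{\gamma H^2}.
$$

The policy $\pi^+$ plays $\bot$ with probability $p_t(b)$ at each $t\in\mathcal T$, and otherwise acts as $\pi^0$. For $t\in\mathcal T$, the policy $\pi^{(t)}$ follows $\pi^0$ before step $t$, plays $\bot$ at step $t$, and then follows $\pi^+$. We call $\pi^0$, $\pi^+$ and the $\pi^{(t)}$ the *test policies*.

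**Lemma 2 (Accurate values force accurate labels).** Suppose the test policies lie in $\Pi$ and $J(\pi^{(t)})=0$ for all $t\in\mathcal T$. Then any $\alpha$-accurate abstract system, run with $\pi^0$, satisfies

$$
\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\Pr\big(\|\ell(z_t)-b_t^0\|\le\eta\big)\ge\frac34 .
$$

An accurate abstract system is therefore a randomized streaming algorithm for filtering, and memory lower bounds apply to it. The three statements above are proved in Appendix A.

### 4.2 How Coarse Can an Abstraction Be?

We first consider guarantees that depend on the POMDP only through its covering number. The proof is in Appendix B.

**Theorem 1 (Critical radius).**

(a) Every POMDP has an $\alpha$-accurate abstract system whose width is its covering number at radius $\alpha/\Lambda_V$.

(b) For each integer $1\le k\le H/48$, there is a POMDP with three actions and one observation whose covering number at radius $2^{23}k\alpha/\Lambda_V$ is at most $H$, but whose $\alpha$-accurate abstract systems all have $\mathrm{Cov}\ge2^{k/2}/H$.

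The POMDP in (b) has many latent states. With few latent states, one can do better than a cover at the critical radius. The proof is in Appendix C.

**Theorem 2 (Geometric-mean law).** Let $|\mathcal S|=d+1\ge2$.

(a) Every POMDP has an $\alpha$-accurate abstract system of width at most $(2+16\sqrt d\,\Lambda_*/\alpha)^d$.

(b) There is a POMDP with one observation whose $\alpha$-accurate abstract systems all have width at least $c_d(\Lambda_*/\alpha)^d$.

(c) Put $\lambda=d\lceil\log_2(2L_\pi H^3/\alpha)\rceil$. If $H\ge16\lambda$ and $L_V\ge4\lambda H$, then (b) holds with three actions and the bound $c_d(\Lambda_*/(\lambda\alpha))^d$.

**Example 1.** Assume only local stability. The critical radius is then of order $\alpha/(L_\pi H^3)$, and the optimal width is $\Theta_d((L_\pi H^{5/2}/\alpha)^d)$. The gain over a cover of the simplex at the critical radius is $\sqrt H$ per dimension.

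## 5 APPLICATION TO OFF-POLICY EVALUATION

An estimator need not pass through an abstract system, so we now bound the estimation error directly. The target $\pi$ lies in $\Pi$, and the logger satisfies $\pi_h(a|b)\le C_\mu\,\pi_{{\rm b},h}(a|b)$.

**Assumption 3 (Coverage at resolution $\varepsilon$).** Each $\mathcal B_h$ is partitioned into cells $x$ of diameter at most $\varepsilon$, such that

$$
\Pr\nolimits^\pi(b_h\in x,\,a_h=a)\le C\,\Pr\nolimits^{\pi_{\rm b}}(b_h\in x,\,a_h=a).
$$

**Assumption 4 (Lipschitz realizable class).** The finite class $\mathcal F$ contains $V^\pi$. Each $f\in\mathcal F$ is a sequence of $L_V$-Lipschitz maps $f_h:\Delta(\mathcal S)\to[0,H+1-h]$.

These are the counterparts of Assumptions 3–5 of Zhu and Lu, stated for true occupancies and true state values. The data are $n$ independent logged trajectories. As in double sampling, the system is reset to the belief at each logged step to produce two independent logged continuations. Proofs are in Appendix D.

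### 5.1 Multi-Step Double Sampling

Divide the horizon into consecutive blocks $[h,h')$ of length $k$, the last possibly shorter. For a continuation from step $h$, let

$$
D_{f,h}=f_h(b_h)-\prod_{t=h}^{h'-1}\frac{\pi_t(a_t|b_t)}{\pi_{{\rm b},t}(a_t|b_t)}\Big(\sum_{t=h}^{h'-1}r_t+f_{h'}(b_{h'})\Big).
$$

Multiply the two copies of $D_{f,h}$ and average over blocks and trajectories. Let $\hat f\in\mathcal F$ minimize this average. The estimator evaluates functions only along the data and does not use the cells.

**Theorem 3.** Under Assumptions 1–4, for $1\le k\le H$, with probability at least $1-\delta$,

$$
|\hat f_1(b_1)-J(\pi)|\le\Big(2\Lambda_\pi+\frac{8\Lambda_V}{k}\Big)\varepsilon+H^2\sqrt C\,C_\mu^k\Big(\frac{8\log(2|\mathcal F|/\delta)}{n}\Big)^{1/4}.
$$

### 5.2 A Matching Lower Bound

We give the learner $\pi$, $\pi_{\rm b}$ and $\mathcal F$ as functions of the belief, together with the true beliefs along the data. This includes every *model-free* learner, meaning one that queries these functions only at logged histories (cf. Zhang and Jiang, 2025).

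**Theorem 4.** There is a universal $c>0$ with the following property. Suppose $k=\lceil\log_2(12nH^2)\rceil\le H/32$. Then there are two POMDPs with at most six latent states and common $\pi,\pi_{\rm b},\mathcal F$ that satisfy Assumptions 1–4 with $C=H$, $C_\mu=3$ and $|\mathcal F|=2$. On one of them, any such learner has error at least

$$
c\min\Big\{H,\ \Big(\min\{\Lambda_\pi,\Lambda_V\}+\frac{\Lambda_V}{k}\Big)\varepsilon\Big\}
$$

with probability at least $3/8$.

**Corollary 1.** Let $\Lambda_\pi\le\Lambda_V$, $\varepsilon\le1$, and $7H^4\varepsilon^{-8}\le n\le2^{H/32}/(24H^2)$. Over instances with $C=H$, $C_\mu=3$ and $|\mathcal F|=2$, the smallest error that can be guaranteed with probability $2/3$ is

$$
\Theta\Big(\min\Big\{H,\ \Big(\Lambda_\pi+\frac{\Lambda_V}{\log n}\Big)\varepsilon\Big\}\Big).
$$

**Remark.** With polynomially many samples, the linear bias term of the covering framework is optimal up to one logarithmic factor. Dividing its $\Lambda_V$ part by a large factor $j$ requires $2^{\Omega(j)}/H^2$ trajectories.

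## A STABILITY AND TEST POLICIES

We repeatedly couple two action rules until their first disagreement. The probability of a disagreement is at most the sum over steps of their expected total variation distance, with the expectation taken under either rule.

**Proof of Lemma 1.** Run two filters $b_t,b_t'$ from $b,b'$ on the same actions and observations. Define $b_t'$ arbitrarily after a history that is impossible under $b'$. Let $\sigma$ be the history-dependent policy that plays $\pi_t(b_t')$.

For a history $w$ from step $h$ to step $t$, let $K_w$ be the product of its matrices and $\sigma(w)$ the product of its action probabilities. With $x=bK_w$ and $y=b'K_w$,

$$
\|x\|(b_t-b_t')=x-y+(\|y\|-\|x\|)b_t'.
$$

Also, $\sum_w\sigma(w)\|e_sK_w\|=1$ for each point mass $e_s$. Therefore

$$
\mathbb E_b^\sigma\|b_t-b_t'\|\le2\sum_w\sigma(w)\|(b-b')K_w\|\le2\|b-b'\|.\tag{1}
$$

This extends Lemma 1 of Zhu and Lu from one step to a whole history, with the same factor 2.

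The payoff $\sum r_t+g(b'_{h'})$ lies in $[0,H]$. Its mean under $\sigma$ is linear in the law of the initial latent state, and equals $F(b')$ when that law is $b'$. We make three changes.

1. Changing the initial law to $b$ moves the mean by at most $\frac H2\|b-b'\|$.
2. Replacing $g(b'_{h'})$ by $g(b_{h'})$ moves it by at most $2\Gamma\|b-b'\|$, by (1).
3. Replacing $\sigma$ by $\pi$ moves it by at most $HkL_\pi\|b-b'\|$, by coupling and (1).

The resulting mean is $F(b)$. ∎

**Proof of Proposition 1.** Fix $h\ge2$, $b\in\mathcal B_h$, and $b'\ne b$ in $\mathcal B_h$ within distance $\rho$. Let $\phi$ send $b$ to $c_h$ and fix everything else. The lifted policy has value $Q_h^\pi(b,\pi_h(c_h))$ at $b$ and $V_h^\pi(b')$ at $b'$. Applying the hypothesis to $\phi$ and to the identity gives

$$
|Q_h^\pi(b,\pi_h(c_h))-V_h^\pi(b)|\le2L_V\rho .
$$

Sum these advantages along the open-loop policy. ∎

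**Proof of Lemma 2.** Expectations refer to the abstract system run with $\pi^0$. Let $Y\in[0,H]$ be its total reward, and abbreviate $p_t=p_t(\ell(z_t))$. Let $Y_t\ge0$ be the reward collected before step $t$, plus the abstract value of playing $\bot$ at $z_t$ and then following $\pi^+$. Thus $\mathbb EY_t=\hat J(\pi^{(t)})\le\alpha$.

Decomposing according to the first added alarm gives

$$
\hat J(\pi^+)=\mathbb E\Big[Y\prod_{t\in\mathcal T}(1-p_t)\Big]+\sum_{t\in\mathcal T}\mathbb E\Big[Y_t\,p_t\prod_{s\in\mathcal T,\,s<t}(1-p_s)\Big].
$$

The last sum is at most $\alpha/8$, because $p_t\le1/H$ and $|\mathcal T|\le H/8$. In the true POMDP the added alarms never fire, so $J(\pi^+)=J(\pi^0)$. Hence $\hat J(\pi^+)\ge\mathbb EY-2\alpha$.

Since $\sum p_t\le1/8$, we have $1-\prod(1-p_t)\ge\frac{15}{16}\sum p_t$. Together these facts give $\mathbb E[Y\sum p_t]\le3\alpha$.

As $\gamma\eta\le1/H$, a label error above $\eta$ implies $p_t\ge\gamma\eta$. Therefore

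$$
\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathbb E\big[Y\mathbf 1\{\|\ell(z_t)-b_t^0\|\le\eta\}\big]\ge\frac{7H}8-\alpha-\frac{3\alpha}{\gamma\eta|\mathcal T|}\ge\frac{7H}8-\alpha-\frac{3H}{128}\ge\frac{3H}4 .
$$

The claim follows from $Y\le H$. ∎

## B THE CRITICAL RADIUS

**Proof of Theorem 1(a).** Use the cover points as states and labels, with their expected rewards. From $z$ and $a$, draw $o$ and round $z^{a,o}$ to the cover. Each rounding changes $V_{h+1}^\pi$ by at most $L_V\alpha/\Lambda_V=\alpha/H$. Telescoping the Bellman equation proves the claim. ∎

**Proof of Theorem 1(b).**

*The POMDP.* The actions are $0,1,\bot$. The latent states are a source, a bin, a dump, a trap, and workspace states indexed by binary strings. All mass starts in the source. Action $\bot$ sends every state to the absorbing trap. The reward is 1 outside the trap at steps $h>H/8$, and 0 otherwise.

Put $\gamma=L_V/(4H^2)$, so that $\eta=2^{14}\alpha/L_V\le1/2$. Let

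$$
m=\Big\lfloor\frac{H}{16(2k+1)}\Big\rfloor\ge\frac H{96k},\qquad \xi=\frac{2\eta}m .
$$

The episode begins with $m$ rounds of length $2k+1$. At the first step of round $i$, the source is left with probability $\xi/(1-(i-1)\xi)$, so mass $\xi$ enters the workspace. The workspace records the round's actions $(x,y,u)\in\{0,1\}^k\times\{0,1\}^k\times\{0,1\}$. At the end of the round, its mass moves to the bin if $\langle x,y\rangle+u$ is odd, and to the dump otherwise. There are no other moves.

*The cover.* At a given step, untrapped reachable beliefs with equal bin mass differ only in the workspace. Hence $m+2\le H$ points form a cover of radius $2\xi\le2^{23}k\alpha/\Lambda_V$.

*Tracking.* Let $\mathcal T=\{t:H/16<t\le H/8\}$, and let $\pi^0$ be any fixed binary action sequence. The test policies are $2\gamma$-Lipschitz, and $2\gamma\le L_\pi$. By Lemma 1, their values have Lipschitz constant at most $H/2+2\gamma H^2\le L_V$. So Lemma 2 applies.

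Draw a uniform bit $\theta$. In every round, draw $x,y$ uniformly and choose $u$ so that $\langle x,y\rangle+u\equiv\theta\pmod 2$. During $\mathcal T$ the true belief depends only on $\theta$, and its two values are $4\eta$ apart. By Lemma 2, for some $t\in\mathcal T$ the label $\ell(z_t)$ identifies $\theta$ with probability at least $3/4$. The laws of $z_t$ under $\theta=0$ and $\theta=1$ are thus at total variation distance at least $1/2$.

*Discrepancy.* Switch the parity from 0 to 1, one round at a time. In the round being switched, let $z$ be the abstract state just after $x$ is played. Let $P_z(x)$ be its conditional probability given $x$, averaged over earlier rounds.

The state $z_t$ is generated from $(z,y,u)$ by the same kernel before and after the switch. By Cauchy–Schwarz and Parseval's identity, the total variation distance between the two laws of $(z,y,u)$ is

$$
\sum_z\mathbb E_y\Big|\mathbb E_x\big[P_z(x)(-1)^{\langle x,y\rangle}\big]\Big|\le2^{-k/2}\sum_z\big(\mathbb E_xP_z(x)^2\big)^{1/2}\le2^{-k/2}\,\mathrm{Cov}.
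$$

The last inequality holds because fixed action sequences belong to $\Pi$. Summing over rounds gives $1/2\le m2^{-k/2}\mathrm{Cov}$, and $2m\le H$. ∎

## C THE GEOMETRIC-MEAN LAW

### C.1 Upper Bound

**Lemma 3.** For each integer $m\ge1$, there is a set $G$ of at most $(m+1)^d$ beliefs with the following property. Every belief $b$ has a random rounding $z\in G$ with $\mathbb Ez=b$ and $\mathbb E\,\mathrm{KL}(z\|b)\le\zeta^2:=10d/m^2$.

*Proof.* Take the grid points $\sin^2(j\vartheta)$ for $0\le j\le m$, where $\vartheta=\arcsin(1)/m$. Suppose $p$ lies strictly between consecutive points $g=\sin^2u$ and $g'=\sin^2u'$. Round it without bias to $\hat p\in\{g,g'\}$. Bounding Bernoulli relative entropy by $\chi^2$,

$$
\mathbb E\,\mathrm{KL}(\hat p\|p)\le\frac{(p-g)(g'-p)}{p(1-p)}\le\frac{(g'-g)^2}{g'(1-g)}\le4\sin^2\vartheta\le\frac{10}{m^2}.
$$

Here we used $g'-g=\sin\vartheta\,\sin(u+u')\le2\sin\vartheta\,\sin u'\cos u$. Grid points are left unchanged.

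Every belief is the law of the first success in $d$ independent trials with some success probabilities $p_1,\dots,p_d$, where "no success" is the remaining state. Round the $p_i$ independently. The law is affine in each $p_i$, which gives $\mathbb Ez=b$. Data processing gives the entropy bound. ∎

**Proof of Theorem 2(a).** Start at $z_1=b_1$. From $z$ and $a$, pay the expected reward, draw $o$ as under belief $z$, and round $z^{a,o}$ by Lemma 3. Each state is its own label.

Fix $\pi\in\Pi$ and a block $[h,h')$ of length at most $k$, and condition on $z_h$. Let $\beta_t$ be the exact filter started at $z_h$ and fed the actions and observations of the abstract run.

A common Bayes update does not increase $\mathbb E\,\mathrm{KL}(z_t\|\beta_t)$, by data processing and the chain rule. A rounding $z$ with mean $y$ satisfies $\mathbb E\,\mathrm{KL}(z\|\beta)=\mathrm{KL}(y\|\beta)+\mathbb E\,\mathrm{KL}(z\|y)$. In particular, the support of $z_t$ stays inside that of $\beta_t$, so the filter is well defined. Pinsker's inequality now gives, under any action rule,

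$$
\mathbb E\|z_t-\beta_t\|\le\zeta\sqrt{2(t-h)}.\tag{2}
$$

Consider the auxiliary run that plays $\pi_t(\beta_t)$. Given $z_t$ and $a_t=a$, the vector $z_{t+1}\mathbf 1\{o\text{ is observed}\}$ has mean $z_tK_t^{a,o}$, which is linear in $z_t$. By induction, the actions and observations of this run have their true law from belief $z_h$, and $z_t$ has conditional mean $\beta_t$ given them. Consequently,

$$
\mathbb E\Big[\sum_{t=h}^{h'-1}r_t(z_t,a_t)+V_{h'}^\pi(\beta_{h'})\Big]=V_h^\pi(z_h).
$$

By (2), replacing $\beta_{h'}$ with $z_{h'}$ costs at most $L_V\zeta\sqrt{2k}$. By coupling and (2), switching to the actions $\pi_t(z_t)$ costs at most $\frac12HL_\pi(k-1)\zeta\sqrt{2k}$. For $k\le H$ there are at most $2H/k$ blocks, so

$$
|\hat J(\pi)-J(\pi)|\le\sqrt2\,\zeta\Big(\Lambda_\pi\sqrt{k-1}+\frac{2\Lambda_V}{\sqrt k}\Big).
$$

Take the better of $k=1$ and $k=\lceil\Lambda_V/(2\Lambda_\pi)\rceil\le H$. The error is then at most $5\Lambda_*\zeta\le16\sqrt d\,\Lambda_*/m$. Choose $m=\lceil16\sqrt d\,\Lambda_*/\alpha\rceil$. ∎

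### C.2 The Memory Needed to Track a Sum

**Lemma 4.** Let $U_1$ be uniform on $\{0,\dots,N-1\}^d$, and let $U_2,\dots,U_k$ be uniform on $\{0,\dots,Q-1\}^d$, all independent. Write $X_i=U_1+\dots+U_i$.

An automaton starts in a state independent of the inputs. It draws $z_i$ from a step-dependent kernel given $(z_{i-1},U_i)$, and each $z_i$ takes at most $w$ values. Suppose $X_k$ can be estimated from $z_k$ within $\ell_\infty$ distance $R$ with probability at least $3/4$, where $R$ is an integer and $\sqrt k\le R\le d^2Q$. Then

$$
w\ge c_d\,(N\sqrt k/R)^d .
$$

*Proof.* We may take the estimate to be a deterministic function of $z_k$. Every atom of every $X_i$ has mass at most $N^{-d}$, so $3/4\le w((2R+1)/N)^d$. This settles $k\le2^{24}$. Assume from now on that $k>2^{24}$, and put $r=4/\sqrt{k-1}\le2^{-10}$.

*Step 1: some update loses little.* Let $M=4dR$, and define unit vectors in $\ell_2(\mathbb Z^d)$ by

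$$
\psi(x)=M^{-d/2}\mathbf 1_{x+\{1,\dots,M\}^d},\qquad\langle\psi(x),\psi(y)\rangle=\prod_{j=1}^d\Big(1-\frac{|x_j-y_j|}M\Big)_+ .
$$

The inner product is at least $1/2$ when $\|x-y\|_\infty\le2R$. Put $v_i=\mathbb E[\psi(X_i)\mid z_i]$. Taking two conditionally independent copies of $X_k$ given $z_k$ shows that

$$
\mathbb E\|v_k\|_2^2\ge\tfrac12\big(\tfrac34\big)^2>\tfrac14 .
$$

Let $T_u$ denote translation by $u$, which is an isometry. For $i\ge2$, put $\tilde v_i=T_{U_i}v_{i-1}$. The update rule gives $\tilde v_i=\mathbb E[\psi(X_i)\mid z_{i-1},U_i,z_i]$. Hence $v_i=\mathbb E[\tilde v_i\mid z_i]$, and

$$
\mathbb E\|\tilde v_i-v_i\|_2^2=\mathbb E\|v_{i-1}\|_2^2-\mathbb E\|v_i\|_2^2 .
$$

These differences are nonnegative and sum to at most 1. Fix an $i$ whose difference is at most $1/(k-1)$.

Call $v$ *heavy* if $\|v\|_2^2\ge1/8$. Since $\mathbb E\|v_{i-1}\|_2^2>1/4$ and $\|v_{i-1}\|_2\le1$, the vector $v_{i-1}$ is heavy with probability at least $1/8$. Markov's inequality then gives

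$$
\Pr\big(v_{i-1}\text{ heavy},\ \|\tilde v_i-v_i\|_2\le r\big)\ge\tfrac1{16}.\tag{3}
$$

*Step 2: translations move heavy vectors.* Let $v$ be a heavy value of $v_{i-1}$, and suppose $\|T_xv-v\|_2\le2r$ with $x\ne0$. For integers $|l|\le1/(32r)$, the triangle inequality gives $\langle T_{lx}v,v\rangle\ge1/8-2r|l|\ge1/16$. There are at least $1/(32r)$ such integers.

On the other hand, $v$ is a mixture of vectors $\psi(y)$, and for fixed $y,y'$ at most $1+2M/\|x\|_\infty$ of the products $\langle\psi(y+lx),\psi(y')\rangle$ are nonzero. So

$$
\frac1{512r}\le\sum_{l\in\mathbb Z}\langle T_{lx}v,v\rangle\le1+\frac{2M}{\|x\|_\infty}.
$$

As $r\le2^{-10}$, this forces $\|x\|_\infty\le2^{11}rM$.

*Step 3: each new state serves few inputs.* Fix one value $v^\circ$ of $v_i$. Write $v^\circ=\mathbb E\psi(Y)$ for a random variable $Y$ independent of the process. For a state $z_{i-1}$ with heavy vector $v$, let

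$$
E(z_{i-1})=\{u\in\{0,\dots,Q-1\}^d:\ \|T_uv-v^\circ\|_2\le r\}.
$$

By Step 2, this set has $\ell_\infty$ diameter at most $2^{11}rM$. It therefore contains $U_i$ with conditional probability at most $((1+2^{11}rM)/Q)^d$.

If the set contains some $u$, then $\langle T_uv,v^\circ\rangle\ge1/8-r\ge1/16$. This implies

$$
\Pr\big(\|X_{i-1}-Y\|_\infty\le M+Q\ \big|\ z_{i-1}\big)\ge\tfrac1{16}.
$$

By Markov's inequality and the bound on atoms, such states have total probability at most $16((2M+2Q+1)/N)^d$. Summing over the at most $w$ values of $v^\circ$ and using (3),

$$
\frac1{16}\le16\,w\Big(\frac{2M+2Q+1}{Q}\Big)^d\Big(\frac{1+2^{11}rM}{N}\Big)^d .
$$

Finally, $M\le4d^3Q$ and $rM\ge1$, so the right side is at most $C_d\,w\,(R/(N\sqrt k))^d$. ∎

### C.3 Lower Bound

**Proof of Theorem 2(b) and (c).** For (b), set $\lambda=1$.

*Parameters.* Let $\gamma=\frac14\min\{L_\pi,\,L_V/(\lambda H)\}\ge1$. Let $k$ be the largest power of two not exceeding

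$$
\min\Big\{\frac{L_V}{4\gamma\lambda H},\ \frac H{16\lambda}\Big\},
$$

which is at least 1. Let $Q$ be the smallest power of two that is at least $L_\pi H^2/\alpha$, and put $N=kQ$.

If $\gamma=L_V/(4\lambda H)$, then $\gamma H^2=\Lambda_V/(4\lambda)$. Otherwise $\gamma H^2=\Lambda_\pi/4$, and $\Lambda_V\le2H\Lambda_\pi$ gives $k\ge\Lambda_V/(64\lambda\Lambda_\pi)$. In both cases,

$$
\sqrt k\,\gamma H^2\ge\Lambda_*/(32\lambda).\tag{4}
$$

*The POMDP.* Let $\mathcal S=\{0,\dots,d\}$. For $y\in[0,1]^d$, let $\nu(y)$ give mass $(1+y_j)/(2d)$ to each state $j\ge1$. The remaining mass, which is at most $1/2$, goes to state 0. The initial belief is $\nu(0)$. Action $\bot$ sends every state to 0. The reward is $\mathbf 1\{a\ne\bot,\ h>H/8\}$.

Time is divided into blocks of length $2k\lambda$. Each step has a fixed weight $\omega\ge0$, which is positive at the first step of a block. Each action other than $\bot$ specifies a point $y$. It redraws the latent state from $\nu(y)$ with probability $\omega/\Omega$, and otherwise leaves the state unchanged. Here $\Omega$ is the weight of the block up to and including the current step. In the absence of $\bot$, the belief is thus $\nu$ of the weighted mean of the block's points.

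The first half of a block enters vectors $U_1,\dots,U_k$, with the ranges in Lemma 4, using $\lambda$ steps each.

- For (b), one action enters $U_1$ with weight $N$ and point $U_1/N$. Each later $U_i$ has weight $Q$ and point $U_i/Q$.
- For (c), the actions other than $\bot$ are bits. The binary digit $a$ of place value $2^l$ in coordinate $j$ has weight $2^l$ and point $ae_j$. Since $d\log_2N\le\lambda$, the digits fit. Unused steps have weight zero.

The second half of each block has weight zero. There the belief equals $\nu(X_k/W)$ for a fixed total weight $W\le2dN$. Let $\mathcal T$ consist of the second halves of the complete blocks within the first $H/8$ steps. Since $2k\lambda\le H/8$, we have $|\mathcal T|\ge H/32$.

*The test policies are stable.* Fix a sequence of actions other than $\bot$. Let $\pi^0$ play $\bot$ with probability $(2b(0)-1)_+$, and otherwise follow that sequence. In the true POMDP it never plays $\bot$. Once a test policy plays $\bot$, it does so forever, so $J(\pi^{(t)})=0$.

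For every test policy, the probability of $\bot$ is Lipschitz with constant $1+\gamma\le2\gamma$. Assumption 1 follows from $4\gamma\le L_\pi$.

For Assumption 2, couple runs from $b$ and $b'$. Common actions do not increase their distance, and the next first step of a block makes the beliefs equal. The runs therefore disagree with probability at most $2k\lambda\cdot2\gamma\|b-b'\|$. Rewards depend only on actions, so the values have Lipschitz constant at most $4\gamma k\lambda H\le L_V$.

*Reduction.* Draw the inputs of all blocks independently and uniformly. By Lemma 2, at some $t\in\mathcal T$ the label is within $\eta$ of the true belief with probability at least $3/4$. On that event, the label determines $X_k$ for the block of $t$ within $\ell_\infty$ distance

$$
2dW\eta\le R:=\lceil4d^2N\eta\rceil .
$$

Under $\pi^0$, the abstract states after successive inputs form an automaton as in Lemma 4. The label at $t$ is a randomized function of its final state.

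We have $Q\eta\ge1$, $\eta\le1/(2H)$ and $k\le H/16$. Hence $k\le R\le5d^2N\eta\le d^2Q$. Lemma 4 and (4) now bound the width from below by

$$
c_d\Big(\frac{\sqrt k}{\eta}\Big)^d\ge c_d\Big(\frac{\Lambda_*}{\lambda\alpha}\Big)^d.\qquad∎
$$

## D MINIMAX ERROR OF OFF-POLICY EVALUATION

**Proof of Theorem 3.** Let $m=\lceil H/k\rceil$. For each block, define

$$
e_{f,h}(b)=f_h(b)-\mathbb E^\pi\Big[\sum_{t=h}^{h'-1}r_t+f_{h'}(b_{h'})\,\Big|\,b_h=b\Big].
$$

This is the conditional mean of $D_{f,h}$, and it vanishes for $f=V^\pi$. The empirical objective therefore has mean $m^{-1}\sum_h\mathbb E^{\pi_{\rm b}}e_{f,h}^2$.

Since $|D_{f,h}|\le HC_\mu^k$, Hoeffding's inequality and a union bound give, with probability at least $1-\delta$,

$$
\frac1m\sum_h\mathbb E^{\pi_{\rm b}}e_{\hat f,h}^2\le H^2C_\mu^{2k}\sqrt{8\log(2|\mathcal F|/\delta)/n}.
$$

By Lemma 1, $e_{f,h}$ is $(4L_V+L_\pi Hk)$-Lipschitz. On each cell, compare $|e_{f,h}|$ with its conditional mean under the logger. Jensen's inequality and Assumption 3 yield

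$$
\mathbb E^\pi|e_{f,h}|\le\sqrt{C\,\mathbb E^{\pi_{\rm b}}e_{f,h}^2}+(4L_V+L_\pi Hk)\varepsilon .
$$

Finally, $f_1(b_1)-J(\pi)=\sum_h\mathbb E^\pi e_{f,h}$. Sum over blocks, apply Cauchy–Schwarz, and use $m\le\min\{H,2H/k\}$. ∎

**Proof of Theorem 4.** We construct one pair $M_0,M_1$ for each term and use the pair with the larger gap in returns. All models have one observation. Let $\mathcal T=\{t:H/16<t\le H/8\}$, and let $\mathcal F$ consist of the target's value functions in the two models.

In both pairs the gap will be at least

$$
\frac H2\big(1-(1-p)^{|\mathcal T|}\big)\ge\frac{pH^2}{128},\tag{5}
$$

for a number $p\le1/H$ specified below.

**The term $\Lambda_V\varepsilon/k$.** The states are source, lock, bin, dump and trap. Rewards and the action $\bot$ are as in Appendix B. Put

$$
m=\lfloor H/(32k)\rfloor\ge H/(64k),\qquad\xi=\tfrac12\min\{\varepsilon,1/m\},\qquad\gamma=L_V/(4H^2).
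$$

The first action $i\in\{0,\dots,m\}$ puts mass $1/2$ in the source, $i\xi$ in the bin, and the rest in the dump. Then come $m$ rounds of $k$ binary actions, which end by step $H/16$. In each round, mass $\xi$ leaves the source. It stays in the lock while action 1 is played, and falls into the dump at the first 0. After $k$ ones, it enters the bin in $M_1$ and the dump in $M_0$. There are no other moves.

The target first plays 0 and then plays 1, except that during $\mathcal T$ it plays $\bot$ with probability $\min\{1/H,\gamma\,b(\text{bin})\}$. It is $2\gamma$-Lipschitz, so it lies in $\Pi$ as in Appendix B. In $M_0$ it never plays $\bot$. In $M_1$, until trapped, it does so at each step of $\mathcal T$ with probability $p=\min\{1/H,\gamma m\xi\}$. Thus (5) holds with

$$
pH^2\ge\min\{H/2,\ \Lambda_V\varepsilon/(512k)\}.
$$

The logger first plays 0 with probability $1/2$, and each other $i$ with probability $1/(2m)$. Afterwards it plays fair bits, except that during $\mathcal T$ it plays $\bot$ with probability $1/H$. Hence $C_\mu=3$ is valid.

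At each step, group the untrapped beliefs by bin mass, and let the trap form its own cell. The diameters are at most $2\xi\le\varepsilon$. The logger occupies each bin level $0,\xi,\dots,m\xi$ with probability at least $\frac1{2m}\cdot\frac34\cdot\frac78\ge\frac1{4m}$: it suffices to choose that level, complete no all-ones round, and avoid $\bot$. The logger is also in the trap at least as often as the target. So Assumption 3 holds with constant $12m\le H$.

**The term $\min\{\Lambda_\pi,\Lambda_V\}\varepsilon$.** Put

$$
L=\min\{L_\pi,L_V/H\},\qquad\xi=\tfrac12\min\{\varepsilon,1\},\qquad p=\min\{1/H,\ L\xi/4\}.
$$

The states are main, $\text{mark}_0$, $\text{mark}_1$, corridor, good and trap. Initially $\text{mark}_0$ has mass $\xi$ and main has the rest. The reward is 1 in the good state at steps $h>H/2$, and 0 otherwise. The actions are 0 and 1, together with three exits $\mathsf x_0,\mathsf x_1,\mathsf c$ that are available during $\mathcal T$. The transitions of $M_\theta$ are as follows.

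- Good and trap are absorbing.
- From main or a mark, the exits $\mathsf x_0,\mathsf x_1,\mathsf c$ lead to trap, good and corridor respectively, and action 0 leads to main.
- Action 1 fixes main. It sends either mark to $\text{mark}_0$ at steps $h<k$, and to $\text{mark}_\theta$ at steps $h\ge k$.
- The corridor is unchanged until $\mathcal T$ ends. During the next $k$ steps, action 0 sends it to the trap. After $k$ ones, it moves to good if $\theta=1$ and to the trap if $\theta=0$.

Let $y_j=b(\text{mark}_j)$ and $w_j=y_j/\max\{\xi,y_0+y_1\}$. During $\mathcal T$, the target plays $\mathsf x_j$ with probability $pw_j$ and $\mathsf c$ with probability $p(1-w_0-w_1)$. In all other cases it plays 1. Radial retraction onto a norm ball is 2-Lipschitz, so the target has Lipschitz constant at most $4p/\xi\le L$.

To check value stability, start $M_\theta$ from any belief at any step. At all later steps in $\mathcal T$, the state $\text{mark}_{1-\theta}$ has no mass, so only the exits $\mathsf x_\theta$ and $\mathsf c$ are used. These have the same value from every latent state. The continuation therefore has the value of the open-loop policy that plays $\mathsf c$ with probability $p$ during $\mathcal T$. Hence $Q_h^\pi(\cdot,a)$ is linear, and $V_h^\pi$ has Lipschitz constant at most $H/2+LH/2\le L_V$.

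Along its own trajectory, the target exits only through $\mathsf x_\theta$. Its return is zero in $M_0$, and (5) holds with

$$
pH^2\ge\min\big\{H,\ \min\{\Lambda_\pi,\Lambda_V\}\,\varepsilon/8\big\}.
$$

The logger plays each exit with probability $1/H$ during $\mathcal T$, and otherwise plays fair bits. Again $C_\mu=3$ is valid. The reachable beliefs supported on main and the marks form one cell, of diameter at most $\varepsilon$. The three remaining point masses form their own cells.

The logger stays in the first cell with probability at least $5/8$. After $j$ steps of $\mathcal T$, it is in each of good and trap with probability at least $5j/(8H)$, compared with at most $j/H$ for the target. The target never enters the corridor. So Assumption 3 holds with constant $6\le H$.

**Indistinguishability.** In either pair the logger is open-loop, so we can use the same actions in both models. Rewards and beliefs then agree unless one of at most $H$ specified windows of length $k$ consists entirely of ones. In the first pair, these windows are the rounds. In the second, they are the first $k$ steps and the $k$ steps after $\mathcal T$.

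Including continuations, the data contain at most $3nH$ action paths, each with the logger's law. The datasets therefore differ with probability at most $3nH^22^{-k}\le1/4$. When they agree, the estimate is at least half the gap away from one of the two returns. The two error probabilities thus sum to at least $3/4$. ∎

**Proof of Corollary 1.** In the stated range, Theorem 4 applies with $k=O(\log n)$. For the upper bound, use Theorem 3 with $\delta=1/3$ and $k=\lceil\frac18\log_3n\rceil$. Its last term is $O(H^{5/2}n^{-1/8})=O(\Lambda_\pi\varepsilon)$, and the error never exceeds $H$. ∎

## E LIMITATIONS

Our results concern finite horizons with step-dependent dynamics, and we have not optimized the constants. The lower bounds use stability of the policy's own value. They are not claimed under the condition on all lifted policies discussed in Proposition 1. Theorem 2(a) uses stability on the whole simplex, because its grid may leave the reachable set.

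Theorem 2 determines width, which is the quantity through which the covering framework bounds worst-case coverage. For a fixed number of latent states, we do not know the smallest possible coverage of an accurate system of unrestricted width. Finally, Theorem 4 does not apply to learners that can query the target policy on unlogged histories, since such queries can reveal the beliefs at those histories.
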